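# FIXED PRECISION MCMC ESTIMATION OF A PRODUCT AT OPTIMAL COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\theta=\mu_1\cdots\mu_k$ be a product of stationary means of nonnegative functions on finite Markov chains. Niemiro and Pokarowski bounded the cost of achieving $\mathrm P(|\hat\theta-\theta|\le\theta\varepsilon)\ge1-\alpha$ by a median of products of averages. We give a sequential version of this estimator. It needs only known bounds on the relative $p$th moments for some $p\in[2,\infty]$, on Chatterjee's relaxation times, and on the stationary masses of the starting states. Under the earlier assumptions its cost never exceeds a constant times the earlier bound. Its expected cost adapts to the unknown variances: for bounded functions the factor $k^2\varepsilon^{-2}$ can fall to $k\varepsilon^{-1}$. For black-box algorithms, and under mild restrictions on the parameters, we prove a lower bound that matches up to an absolute constant for every unordered list of variance bounds. No adaptation is possible when $p=2$.

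*Keywords:* Markov chain Monte Carlo; sequential estimation; relative precision; Neyman allocation; lower bound

2020 Mathematics Subject Classification: Primary 60J10; 65C05. Secondary 62L12; 68W20

## 1. Introduction

We study how many Markov chain transitions are needed to compute a product $\theta=\prod_{j=1}^k\mu_j$ with guaranteed relative accuracy. Given $0<\varepsilon<1$ and $0<\alpha<\frac12$, the estimator must satisfy

$$\mathrm P(|\hat\theta-\theta|\le\theta\varepsilon)\ge1-\alpha. \tag{1.1}$$

Here $\mu_j=\mathrm E_{\pi_j}f_j>0$, where $f_j\ge0$ and $\pi_j$ is the stationary distribution of an irreducible transition matrix $P_j$ on a finite space. The $j$th chain is started at $x_j$.

Suppose that $p\in[2,\infty]$, $B\ge1$, $\varrho\ge1$, and $\pi_\bullet>0$ are known. We call a problem *admissible* if, for every $j$,

- (A1) $\|f_j\|_{L^p(\pi_j)}\le B\mu_j$;
- (A2) $\|g\|_{L^2(\pi_j)}\le\varrho\|(I-P_j)g\|_{L^2(\pi_j)}$ whenever $\mathrm E_{\pi_j}g=0$;
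- (A3) $\pi_j(x_j)\ge\pi_\bullet$.

Write $L=\ln\alpha^{-1}$, $\kappa=p/(p-1)$, and $D=B^\kappa$, with $\kappa=1$ and $1/p=0$ when $p=\infty$. The letters $c$ and $C$ denote positive absolute constants, which may change between formulas.

Niemiro and Pokarowski [13, Theorem 5.1] proved that a *median of products of averages* (MPA) achieves (1.1) at cost

$$O\bigl(\varrho k(kB\varepsilon^{-2}+\ln\pi_\bullet^{-1})L\bigr). \tag{1.2}$$

They assumed that $p=\infty$ and that the second largest singular value of each $P_j$ is at most $1-1/\varrho$. The latter condition implies (A2), which bounds the relaxation time studied by Chatterjee [5]. The converse is false. For the lazy directed cycle of length $N$, the best values of $\varrho$ are of order $N^2$ and $N$, respectively [5].

Bound (1.2) treats every factor as if its variance were as large as possible. Our bound depends on the actual variances. Let $\ell$ be the smallest even integer with $\ell\ge\varrho$. Let $v_j$ be the variance of the average of $f_j/\mu_j$ over $\ell$ consecutive states of the stationary chain. With $v_{(1)}\ge\dots\ge v_{(k)}$ denoting the ordered values, put

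$$S=\sum_{j=1}^k\sqrt{v_j},\qquad H=\min_{0\le K\le k}\biggl\{\Bigl(\frac{B\sqrt{KL}}{\varepsilon}\Bigr)^{\kappa}+\frac{L}{\varepsilon^2}\sum_{i>K}v_{(i)}\biggr\},$$

$$\Psi(v)=\frac{S^2L}{\varepsilon^2}+L\Bigl(\frac{kB}{\varepsilon}\Bigr)^{\kappa}+kH. \tag{1.3}$$

Our main result, Theorem 5.1, gives an algorithm that does not know $v$, satisfies (1.1) on every admissible problem, and has expected cost

$$O\bigl(\varrho\,[\Psi(v)+k\ln(k/\pi_\bullet)]\bigr). \tag{1.4}$$

Its cost is also surely $O(\varrho k(kD\varepsilon^{-2}L+\ln\pi_\bullet^{-1}))$. Thus, even in the worst case, the burn-in term of (1.2) loses its factor $L$.

Theorem 5.2 shows that (1.4) is optimal among black-box algorithms, on every class of problems defined by upper bounds on the ordered variances. This holds when $B,\varrho\ge2$, $\varepsilon,\alpha\le\frac1{100}$, and $\pi_\bullet\le\min(\frac12,\frac1k)$.

Each term of (1.3) has a meaning. The first is the cost of Neyman allocation [12]. The second is the cost of excluding large values that have not been observed, and it is superlinear in $k$ for finite $p$. The third is the cost of finding the noisy factors.

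The closest earlier results are the following. Dagum, Karp, Luby, and Ross [6] obtained the optimal adaptive cost for one bounded mean and independent samples. Haddadan, Zhuang, Cousins, and Upfal [8] gave MCMC algorithms that adapt to block variances such as $v_j$, and applied them to products. Apart from burn-in, our bound gains a factor of at least order $k$ over their factor-by-factor method; see Subsection 5.1. Adaptive allocation with independent samples was studied for products of proportions in [3], and for the variance of stratified estimates in [4]. Huber [10] obtained the optimal leading constant for independent samples with a known relative variance bound. For Gibbs partition functions one may also choose the factors [7], [9], [15], whereas here they are given and unrelated.

Section 2 contains everything we need about Markov chains. In Section 3 we bound the error of a product by truncated variances. In Section 4 we show how to choose the sample sizes and then test that choice. The test concerns one weighted sum of variances, which avoids a union bound over the factors. Section 5 combines these tools, and Appendix A proves the lower bound.

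## 2. The median trick along one trajectory

Fix one chain and omit its index. A *block* consists of $\ell$ consecutive states, and its value $Y$ is the average of $f$ over them. A *skip* consists of an independent number of transitions, uniform on $\{1,\dots,100\ell\}$. Its transition matrix is

$$Q=\frac1{100\ell}\sum_{i=1}^{100\ell}P^i.$$

A *run* is a sequence of blocks in which a skip leads from the last state of each block to the first state of the next. A block and its skip cost at most $202\varrho$ transitions. A run is *stationary* if its first state has distribution $\pi$.

Let $\Pi$ be the orthogonal projection onto constants in $L^2(\pi)$, and put $\eta=\frac1{50}$. The first assertion below is essentially [5, Lemma 3.1].

**Lemma 2.1.** *We have $\|Q-\Pi\|\le\eta$ and $\|Q^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le\eta^t/(2\sqrt{\pi(x)})$. In a stationary run, for every function $\phi$,*

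$$\operatorname{var}\frac1n\sum_{i=1}^n\phi(Y_i)\le\frac2n\operatorname{var}\phi(Y_1). \tag{2.1}$$

*Proof.* By (A2), a centered function $g$ can be written as $(I-P)\psi$ with $\|\psi\|\le\varrho\|g\|$. Then $Qg=(P-P^{100\ell+1})\psi/(100\ell)$, so $\|Qg\|\le\eta\|g\|$.

For the second assertion, apply $|Q^tg(x)|\le\|Q^tg\|/\sqrt{\pi(x)}$ to a centered indicator, whose norm is at most $\frac12$.

The transition matrix from the end of block $i$ to the start of block $i+d$ is $Q^dP^{(d-1)(\ell-1)}$. Conditioning on these two states gives $|\operatorname{cov}(\phi(Y_i),\phi(Y_{i+d}))|\le\eta^d\operatorname{var}\phi(Y_1)$. Since $(1+\eta)/(1-\eta)<2$, (2.1) follows. ∎

The next proposition is a version of confidence amplification along an expander walk [1], [2]. The operator decomposition in its proof comes from [14].

**Proposition 2.1.** *Consider finitely many independent stationary runs. In each run, fix $s$ disjoint nonempty intervals of blocks, numbered in increasing order. Suppose that the event $E_i$ depends only on the $i$th intervals and that $\mathrm P(E_i)\le\frac1{25}$. Then*

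$$\mathrm P(E_1\cap\dots\cap E_s)\le16^{-s},\qquad \mathrm P(\text{at least } s/2\text{ of the }E_i\text{ occur})\le2^{-s}.$$

*Proof.* We work in $L^2$ of the product of the stationary distributions. Let $\xi_i$ and $\xi_i'$ be the vectors of first and last states of the $i$th intervals. Define

$$\mathcal T_ig(x)=\mathrm E(\mathbf 1_{E_i}g(\xi_i')\mid\xi_i=x).$$

Jensen's inequality gives $\|\mathcal T_i\|\le1$. The functions $\mathcal T_i1$ and $\mathcal T_i^*1$ take values in $[0,1]$ and have mean $\mathrm P(E_i)$, so their norms are at most $\frac15$.

The transition matrix $G_i$ from $\xi_i'$ to $\xi_{i+1}$ is a tensor product of matrices with norm at most $\eta$ on centered functions. Hence $\|G_i-\Pi\|\le\eta$. Thus $G_i=(1-\eta)\Pi+\eta\Gamma_i$, where $\Gamma_i=\Pi+(G_i-\Pi)/\eta$ has norm at most 1. Insert this decomposition into

$$\mathrm P(E_1\cap\dots\cap E_s)=\langle1,\mathcal T_1G_1\mathcal T_2\cdots G_{s-1}\mathcal T_s1\rangle.$$

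A term with $d$ copies of $\Pi$ splits into $d+1$ scalar products, each of modulus at most $\frac1{25}$. The sum is therefore at most $\frac1{25}(\eta+\frac{1-\eta}{25})^{s-1}\le16^{-s}$.

The same argument applies to subfamilies of the events. A union bound over subfamilies of size $\lceil s/2\rceil$ gives the bound $2^s16^{-s/2}=2^{-s}$. ∎

## 3. Products and truncated variances

In this section and the next, the $k$ runs are independent and stationary, and we normalize so that $\mu_j=1$. A block value $Y_j$ of the $j$th run has mean 1 and $\|Y_j\|_p\le B$. Hölder's inequality gives $v_j\le\mathrm EY_j^2\le D$.

Put $\Lambda=1000$ and $w=\varepsilon^2/100$. Throughout these two sections, $q$ and $h$ are positive integers such that

$$h\ge\max(q,D),\qquad b:=B(\Lambda kh)^{1/p}\le\frac{\varepsilon q}{\Lambda}. \tag{3.1}$$

In particular, $b\ge BD^{1/p}=D$. Define

$$\tilde Y_j=\min(Y_j,b),\qquad u_j=\mathrm E(\tilde Y_j-1)^2\le v_j,\qquad\beta_j=1-\mathrm E\tilde Y_j.$$

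For finite $p$ we have $\mathrm P(Y_j>b)\le(B/b)^p$ and $\beta_j\le b(B/b)^p$. For $p=\infty$ both quantities vanish. In either case,

$$\mathrm P(Y_j>b)\le\frac1{\Lambda kh},\qquad 0\le\beta_j\le\frac{\varepsilon}{\Lambda^2k}. \tag{3.2}$$

Block values are truncated only in the analysis, because the algorithm does not know the scales $\mu_j$. For positive integers $N_1,\dots,N_k$, write

$$W=\sum_j\frac{v_j}{N_j},\qquad\tilde W=\sum_j\frac{u_j}{N_j}.$$

**Proposition 3.1.** *Let $A_j$ be the average of $N_j$ consecutive block values of run $j$. If $\sum_jN_j\le3kh$ and $\tilde W\le w$, then $\mathrm P(|\prod_jA_j-1|>\varepsilon)\le\frac1{25}$.*

*Proof.* Let $\tilde A_j$ be the corresponding average of truncated values. By (3.2), $A_j=\tilde A_j$ for all $j$, except with probability at most $3/\Lambda$. Independence, the inequality $\mathrm E\tilde A_j\le1$, and (2.1) give

$$\operatorname{var}\prod_j\tilde A_j\le\prod_j(1+\operatorname{var}\tilde A_j)-1\le\mathrm e^{2w}-1\le\frac{\varepsilon^2}{49}.$$

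Moreover, $0\le1-\mathrm E\prod_j\tilde A_j\le\sum_j\beta_j\le\varepsilon/\Lambda^2$. Markov's inequality for the squared error bounds the required probability by $\frac1{49}+\Lambda^{-4}+3/\Lambda<\frac1{25}$. ∎

## 4. Variance estimates and allocation

For nonnegative numbers $y_1,\dots,y_n$, put

$$A=\frac1n\sum_iy_i,\qquad U=\frac1n\sum_i(y_i-A)^2,\qquad\hat v=\min\Bigl(b,\frac U{A^2}\Bigr), \tag{4.1}$$

with $\hat v=b$ if $A=0$. The statistic $\hat v$ is invariant under rescaling of the data. In the proofs we also use $V=n^{-1}\sum_i(y_i-1)^2=U+(A-1)^2$.

**Lemma 4.1.** *We have $\hat v\le4V+4b(A-1)^2$. If every $y_i\le b$, then also $\hat v\ge V/4-b(A-1)^2$.*

*Proof.* If $A\ge\frac12$ then $\hat v\le4V$. Otherwise $\hat v\le b\le4b(A-1)^2$.

Now let every $y_i\le b$, so that $U\le bA$. If $A\le2$ then $\hat v\ge U/4=V/4-(A-1)^2/4$. If $A>2$ then $A\le2(A-1)^2$. Hence $V/4\le(b/2+1/4)(A-1)^2$, and the claimed lower bound is nonpositive. ∎

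When $\hat v_j$ is computed from $n\ge q$ consecutive block values of run $j$, the lemma and (2.1) yield

$$\mathrm E\hat v_j\le4v_j+8bv_j/n\le5v_j. \tag{4.2}$$

### 4.1. Testing an allocation

**Proposition 4.1.** *Fix integers $N_j\ge h$. Compute each $\hat v_j$ from $q$ consecutive blocks, and put $\hat W=\sum_j\hat v_j/N_j$. Then $\mathrm E\hat W\le5W$. If $\tilde W>w$, then $\mathrm P(\hat W<w/16)\le\frac1{25}$.*

*Proof.* The first assertion follows from (4.2). Let $\tilde A_j$ and $\tilde V_j$ be computed from the truncated values. By Lemma 4.1, $\hat W\ge\tilde W/16$ unless one of the following events occurs.

(a) Some block value exceeds $b$. This has probability at most $1/\Lambda$.

(b) $\sum_j\tilde V_j/N_j<\tilde W/2$. We have $\mathrm E\tilde V_j=u_j$, and $\operatorname{var}\tilde V_j\le2b^2u_j/q$ by (2.1). Chebyshev's inequality bounds the probability by

$$\frac{8b^2}{qh\tilde W}\le\frac{800}{\Lambda^2}.$$

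(c) $b\sum_j(\tilde A_j-1)^2/N_j>\tilde W/16$. Since $\mathrm E(\tilde A_j-1)^2\le2u_j/q+\beta_j^2$, Markov's inequality bounds the probability by

$$\frac{32b}q+\frac{16b}{h\tilde W}\sum_j\beta_j^2\le\frac{32}\Lambda+\frac{1600}{\Lambda^5}.$$

The three bounds add up to less than $\frac1{25}$. ∎

### 4.2. Choosing an allocation

Given pilot estimates $\hat v_j$, let $\hat S=\sum_j\sqrt{\hat v_j}$ and

$$N_j=h+\Bigl\lceil kh\sqrt{\hat v_j}/\hat S\Bigr\rceil, \tag{4.3}$$

where $0/0=0$. Then $N_j\ge h$ and $\sum_jN_j\le3kh$. The variance that a pilot of size $n$ may overlook is measured by

$$\Phi(n)=\sum_j\min\bigl(v_j/n,\;B^2n^{-2/\kappa}\bigr),\qquad n>0.$$

**Proposition 4.2.** *If each pilot estimate uses $n\ge h$ consecutive blocks, then allocation (4.3) satisfies*

$$\mathrm EW\le\frac{140\,n\Phi(n)}h+\frac{9S^2}{kh}.$$

*Proof.* Say that factor $j$ is *missed* if $\hat v_j<v_j/16$. Put $z=4B^2n^{2/p}$. We first show that

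$$v_j\,\mathrm P(j\text{ is missed})\le35z/n. \tag{4.4}$$

Omit the index, and assume that $v\ge4z/n$, since otherwise (4.4) is trivial. Let $Z=(Y-1)^2$. For finite $p$,

$$\mathrm E(Z-z)_+\le z^{1-p/2}(2B)^p=z/n,$$

and for $p=\infty$ the left-hand side is zero. Thus $\min(Z,z)$ has mean at least $3v/4$ and variance at most $zv$. By (2.1) and Chebyshev's inequality, $\mathrm P(V<v/2)\le32z/(nv)$.

If $V\ge v/2$ and $(A-1)^2\le\min(v/4,1)$, then $U/A^2\ge v/16$. As $b\ge v$, the factor is then not missed. Consequently,

$$v\,\mathrm P(\text{missed})\le\frac{32z+8v+2v^2}n\le\frac{32z+10D^2}n.$$

Since $n\ge D$, we have $z\ge4D^2$, and (4.4) follows.

Note that $z/n=4B^2n^{1-2/\kappa}$. By (4.4) and $N_j\ge h$, the missed factors contribute at most $140\,n\Phi(n)/h$ to $\mathrm EW$. Every other factor satisfies $v_j/N_j\le4\sqrt{v_j}\,\hat S/(kh)$. Finally, (4.2) gives $\mathrm E\hat S\le\sqrt5\,S$, and $4\sqrt5<9$. ∎

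**Lemma 4.2.** *For positive $n\ge H$, we have $n\Phi(n)\le\varepsilon^2H/L$. If $v\ne0$, the equation $\Phi(n_*)=\varepsilon^2/L$ has a unique solution, and $n_*\le H\le2n_*$.*

*Proof.* Denote the two terms in the definition of $H$ by $y_K$ and $z_K$. Then

$$\frac L{\varepsilon^2}\Phi(n)=\min_K\Bigl\{\Bigl(\frac{y_K}n\Bigr)^{2/\kappa}+\frac{z_K}n\Bigr\}.$$

For $n\ge H$, choose $K$ with $y_K+z_K=H$. The first assertion follows because $2/\kappa\ge1$.

If $v\ne0$, then $H>0$ and $\Phi$ decreases continuously and strictly from $\infty$ to 0. The first assertion gives $n_*\le H$. A value of $K$ that attains the minimum at $n_*$ has $y_K,z_K\le n_*$, so $H\le2n_*$. ∎

## 5. Adaptive median of products of averages

The algorithm proposes allocations of increasing size until one passes the test. It then computes an MPA estimate with that allocation.

Let $m$ be the smallest odd integer with $m\ge\log_2(4/\alpha)$, so that $L\le m\le CL$. Put

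$$t=\Bigl\lceil\ln\frac{6k^2}{\alpha\varepsilon^2\sqrt{\pi_\bullet}}\Bigr\rceil,\qquad h_0=\Bigl\lceil\frac{(\Lambda^2kB/\varepsilon)^\kappa}{\Lambda k}\Bigr\rceil,$$

$$h_r=4^rh_0,\qquad q_r=2^rh_0,\qquad b_r=B(\Lambda kh_r)^{1/p}.$$

**Algorithm 5.1.** (*Adaptive MPA.*)

1. For each $j$, start three independent copies of the chain at $x_j$ and make $t$ skips in each. Continue them as the *pilot*, *test*, and *final* runs.
2. For $r=1,2,\dots$, using $h=h_r$ and $b=b_r$ in (4.1) and (4.3):
   - compute $N_1,\dots,N_k$ from the next $mh_r$ blocks of each pilot run;
   - for $i=1,\dots,m+2r$, compute $\hat W_i$ as in Proposition 4.1 from the next $q_r$ blocks of each test run;
   - go to step 3 if $\operatorname{med}_i\hat W_i<w/16$ or $h_r\ge kD/w$.
3. For $i=1,\dots,m$, let $\hat\mu_{ij}$ be the average of the next $N_j$ block values of the $j$th final run, and let $\hat\theta_i=\prod_j\hat\mu_{ij}$.
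4. Output $\hat\theta=\operatorname{med}(\hat\theta_1,\dots,\hat\theta_m)$.

**Theorem 5.1.** *Let $0<\varepsilon<1$ and $0<\alpha<\frac12$, and assume (A1)–(A3). Then Algorithm 5.1 satisfies (1.1). Its total number of transitions $T$ satisfies*

$$\mathrm ET\le C\varrho\,[\Psi(v)+k\ln(k/\pi_\bullet)] \tag{5.1}$$

*and, on every execution,*

$$T\le C\varrho k\,[kD\varepsilon^{-2}L+\ln\pi_\bullet^{-1}]. \tag{5.2}$$

To state the converse, we specify the competitors. A *black-box algorithm* is given the numerical parameters, the states $x_j$, and the values $f_j(x_j)$. In one *call* it chooses $j$ and any previously seen state $x$ of chain $j$. It receives a fresh draw $y\sim P_j(x,\cdot)$ and the value $f_j(y)$. Randomization, restarts, branching, and sequential stopping are all allowed. Algorithm 5.1 is of this kind.

**Theorem 5.2.** *Let $B,\varrho\ge2$, $\pi_\bullet\le\frac12$, and $\varepsilon,\alpha\le\frac1{100}$. Fix numbers $D\ge v_1\ge\dots\ge v_k\ge0$. Consider a black-box algorithm, possibly depending on these numbers, that satisfies (1.1) on all admissible problems. Then there is an admissible problem on which its expected number of calls is at least*

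$$c\varrho\,[\Psi(v)+k\ln\pi_\bullet^{-1}],$$

*and in which the $i$th largest of the numbers $\operatorname{var}_{\pi_j}f_j/\mu_j^2$ is at most $v_i$ for every $i$.*

*The statement remains true if only reversible chains with second largest singular value at most $1-1/\varrho$ are admitted.*

The variance of a block value is at most the stationary variance, and $\Psi$ is symmetric and nondecreasing. Hence the two theorems match when also $\pi_\bullet\le1/k$. One algorithm is then optimal, up to an absolute constant, for all lists of variance bounds at once.

Two special cases deserve mention. Taking $p=\infty$ and $v_i=B$ shows that, for the parameters in Theorem 5.2, (5.2) is the minimax cost in the setting of [13]. For $p=2$ the middle term of (1.3) is $k^2B^2\varepsilon^{-2}L$, so even constant functions require the worst-case cost.

*Proof of Theorem 5.1.* By scale invariance we may assume that $\mu_j=1$. The definition of $h_0$ gives $h_0\ge D$ and

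$$b_0=B\Lambda kh_0(\Lambda kh_0)^{-1/\kappa}\le\varepsilon h_0/\Lambda.$$

Since $p\ge2$, we have $b_r\le2^rb_0$. Thus (3.1) holds in every round.

*The sure bound.* Let $R$ be the last round. Round $r$ uses at most $2kmh_r$ blocks, and step 3 uses at most $3kmh_R$. Therefore

$$T\le C\varrho k(t+Lh_R),\qquad h_R\le4\max(h_0,kD/w)\le CkD/\varepsilon^2. \tag{5.3}$$

Also $t\le C[\ln(k/\pi_\bullet)+L/\varepsilon]$. This proves (5.2).

*Reduction to stationarity.* By Lemma 2.1, the $3k$ runs can be coupled with independent stationary runs so that all of them agree, except with probability at most $\alpha\varepsilon^2/(4k)$. By (5.3), the exceptional event contributes at most $CD$ to $\mathrm Eh_R$, and $D\le\Psi(v)/(kL)$. From now on the runs are stationary. We extend them indefinitely, so that the quantities of every round are defined.

*Precision.* Let $\tilde W_r$ correspond to the allocation and the level $b_r$ of round $r$. Condition on the pilot runs. If $\tilde W_r>w$, Propositions 4.1 and 2.1 show that the median in round $r$ falls below $w/16$ with probability at most $2^{-m-2r}$. If $h_r\ge kD/w$, then $\tilde W_r\le w$ automatically. Hence

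$$\mathrm P(\tilde W_R>w)\le\sum_{r\ge1}2^{-m-2r}\le\alpha/12.$$

Now condition on the pilot and test runs, and suppose that $\tilde W_R\le w$. Propositions 3.1 and 2.1 show that $|\hat\theta-1|>\varepsilon$ with probability at most $2^{-m}\le\alpha/4$. Including the coupling error, the probability of failure is at most $\alpha/4+\alpha/12+\alpha/4<\alpha$.

*Expected cost.* Let $r_*$ be the first $r\ge1$ with $h_r\ge10^8\Psi(v)/(kL)$. Then $h_{r_*}\le C\Psi(v)/(kL)$. For $r\ge r_*$ the pilot size $mh_r$ is at least $H$. By Proposition 4.2 and Lemma 4.2, the value $W_r$ of $W$ in round $r$ satisfies

$$\mathrm EW_r\le\frac{140\,\varepsilon^2\Psi(v)}{kLh_r}.$$

Let $F_r$ be the event that the median in round $r$ is at least $w/16$. On $F_r$ the mean of the $\hat W_i$ is at least $w/32$. Markov's inequality and Proposition 4.1 give

$$\mathrm P(F_r)\le160\,\mathrm EW_r/w\le\tfrac1{25},\qquad r\ge r_*.$$

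The events $F_r$ depend on successive deterministic intervals of the pilot and test runs. A further application of Proposition 2.1 gives $\mathrm P(R\ge r_*+s)\le16^{-s}$. Thus

$$\mathrm Eh_R\le h_{r_*}\sum_{s\ge0}4^s16^{-s}\le C\Psi(v)/(kL).$$

Substitution into (5.3) proves (5.1), because $kL/\varepsilon\le\Psi(v)$. ∎

### 5.1. Remarks on other methods

*Estimating each factor separately.* Let $p=\infty$, and suppose that $\varrho$ is of the order of the true relaxation times. After burn-in, the bound of [8] for one factor is of order $\varrho(B/\varepsilon+v_j/\varepsilon^2)L$, apart from an iterated logarithm. Applying it with precision $\varepsilon/(2k)$ and error probability $\alpha/k$ gives

$$\varrho\Bigl(\frac{k^2B}\varepsilon+\frac{k^2}{\varepsilon^2}\sum_jv_j\Bigr)\ln\frac k\alpha.$$

In contrast, the Cauchy–Schwarz inequality and the choice $K=0$ already give

$$\Psi(v)\le\Bigl(\frac{kB}\varepsilon+\frac{2k}{\varepsilon^2}\sum_jv_j\Bigr)L. \tag{5.4}$$

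The second method of [8] averages $\prod_jf_j$ along a product chain. Its bound involves the relative range of that function, which can be as large as $B^k$ for general factors.

*Asymptotic variances.* Suppose that $P_j$ is reversible, and let $\tau_j^2$ be the asymptotic variance of $f_j$. An eigenvalue $y\in[-1,1)$ enters $\tau_j^2$ with weight $(1+y)/(1-y)$, and enters $\ell v_j\mu_j^2$ with weight

$$\frac{1+y}{1-y}-\frac{2y(1-y^\ell)}{\ell(1-y)^2}.$$

As $\ell$ is even, $1-y^\ell\le\ell(1+y)$ for $y<0$. It follows that $\ell v_j\le2\tau_j^2/\mu_j^2$. The first term of (5.1) is then $O(L\varepsilon^{-2}(\sum_j\tau_j/\mu_j)^2)$, however pessimistic $\varrho$ may be. For nonreversible chains we do not claim a bound in terms of asymptotic variances alone.

*Knowing which factors are noisy.* If an upper bound on each individual $v_j$ is supplied, it can replace $\hat v_j$ in (4.3). Then $W\le S^2/(kh)$, with $S$ computed from these bounds. The proof of (5.1) goes through with $\Psi_0=S^2L\varepsilon^{-2}+L(kB/\varepsilon)^\kappa$ in place of $\Psi$. The next result measures what this information is worth, apart from burn-in.

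**Proposition 5.1.** *Let $k\ge L\ge1$ and $\gamma=(2-\kappa)/(2+\kappa)$. Then*

$$\frac13\Bigl(\frac kL\Bigr)^\gamma\le\sup_{v\in[0,D]^k}\frac{kH}{\Psi_0}\le2\Bigl(\frac kL\Bigr)^\gamma.$$

*Proof.* We may assume that $v\ne0$. Bounding each minimum by a geometric mean gives $\Phi(n)\le SBn^{-1/2-1/\kappa}$. With $\omega=\kappa/(2+\kappa)$, we obtain

$$kn_*\le k\Bigl(\frac{SBL}{\varepsilon^2}\Bigr)^{2\omega}=\Bigl(\frac kL\Bigr)^\gamma\Bigl(\frac{S^2L}{\varepsilon^2}\Bigr)^\omega\Bigl[L\Bigl(\frac{kB}\varepsilon\Bigr)^\kappa\Bigr]^{1-\omega}.$$

The upper bound follows from Lemma 4.2.

For the lower bound, take $K=\lceil k(L/k)^\gamma\rceil$ and $n=(B\sqrt{KL}/\varepsilon)^\kappa\ge D$. Let $K$ of the variances equal $B^2n^{1-2/\kappa}\le D$, and let the others vanish. Then $n_*=n$, and

$$S^2L\varepsilon^{-2}=Kn\le2kn(L/k)^\gamma,\qquad L(kB/\varepsilon)^\kappa\le kn(L/k)^\gamma.$$

Since $H\ge n_*$, the claim follows. ∎

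For bounded functions the exponent is $\frac13$. A cube root of the number of strata also occurs in the regret bounds of [4], under a different criterion.

*Constants.* Our constants are much larger than those of [13]. Under the assumptions of that paper the two methods can be combined. Let $N$ be the cost of its algorithm with error probability $\alpha/2$, and fix $\delta>0$. Run Algorithm 5.1 with error probability $\alpha/2$, and switch to the former algorithm if more than $\delta N$ transitions are needed. The result satisfies (1.1) and costs at most $(1+\delta)N$. By Markov's inequality, its expected cost is at most $(1+1/\delta)\mathrm ET$.

### 5.2. Examples

**Example 5.1.** (*A few noisy factors.*) Let $p=\infty$ and $B=O(1)$. Suppose that $v_j\le\varepsilon/k$ for all but $K$ indices, where neither $K$ nor the indices are known. Then $S=O(K+\sqrt{k\varepsilon})$ and $H=O((L+\sqrt{KL})/\varepsilon)$. Apart from burn-in, the expected cost is

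$$O\bigl(\varrho K^2L\varepsilon^{-2}+\varrho k(L+\sqrt{KL})\varepsilon^{-1}\bigr),$$

compared with $O(\varrho k^2L\varepsilon^{-2})$ in (1.2).

**Example 5.2.** (*Equally spaced inverse temperatures.*) Let $\pi_j$ be proportional to $\mathrm e^{-j\delta\mathcal E}$, where $0\le\mathcal E\le1/\delta$, and let $f_j=\mathrm e^{-\delta\mathcal E}$. Then $\theta$ is a ratio of partition functions, and (A1) holds with $p=\infty$ and $B=\mathrm e$. Since $\mathrm E_{\pi_j}f_j^2=\mu_j\mu_{j+1}$,

$$\prod_{j=1}^k(1+v_j)\le\mu_{k+1}/\mu_1\le\mathrm e.$$

By (5.4), the expected cost is $O(\varrho k[L\varepsilon^{-2}+\ln(k/\pi_\bullet)])$. This telescoping of variances is known; see [7] and [9]. Algorithm 5.1 gains the factor $k$ without being told that the factors are related.

## Appendix A. Proof of the lower bound

Here $v$ is the vector fixed in Theorem 5.2, and $S$, $H$, and $\Phi$ are computed from it. Every chain below is reversible and has second largest singular value at most $1-1/\varrho$.

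Let $\mathcal C$ be the class of admissible problems with such chains that satisfy the variance restrictions of the theorem. Let $T_*$ be the supremum of the expected number of calls over $\mathcal C$, which we may assume finite. It suffices to bound $T_*$ below by a constant multiple of each of the four terms separately.

We use a standard testing argument. Write $\operatorname{kl}$ for the relative entropy between Bernoulli distributions. Comparison with the chi-squared divergence gives

$$\operatorname{kl}(a,a')\le2(a'-a)^2/a',\qquad 0\le a<a'\le\tfrac12. \tag{A.1}$$

**Lemma A.1.** *Let $\nu$ and $\nu'$ be distributions on admissible problems such that, for some $M$,*

$$\nu(\mathcal C)\ge0.89,\qquad\nu(\ln\theta\le M+\varepsilon)\ge0.99,\qquad\nu'(\ln\theta\ge M+5\varepsilon)\ge1-\alpha.$$

*Suppose that the initial information is the same for all these problems. Suppose also that, after any history possible under $\nu$, the relative entropy of the next answer under $\nu$ with respect to that under $\nu'$ is at most $J$. Then $T_*\ge L/(40J)$.*

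*Proof.* Let $E$ be the event that the algorithm stops within $10T_*$ calls and outputs $\hat\theta\le\mathrm e^{M+2\varepsilon}$. Under $\nu$ its probability is at least $0.89-0.1-0.01-\alpha>\frac12$. Under $\nu'$ it is at most $2\alpha$. Apply the chain rule and data processing to the history truncated after $\lfloor10T_*\rfloor$ calls. Since $L\ge\ln100$,

$$10T_*J\ge\tfrac12\ln\frac1{2\alpha}-\ln2\ge\frac L4.\qquad∎$$

For $0\le a\le\frac12$ and $x\ge0$, define a factor $\mathcal F(a,x)$ on $\{0,1\}$, started at 0, by

$$\pi(1)=a,\qquad f(0)=1,\qquad f(1)=1+x,\qquad P=(1-\varrho^{-1})I+\varrho^{-1}\Pi.$$

If $a=0$, state 1 is omitted. The mean is $1+ax$, and the stationary relative variance is at most $ax^2$. Since $B\ge2$, the factor is admissible if

$$xa^{1/p}\le B/2. \tag{A.2}$$

By convexity, one call to $\mathcal F(a,x)$ has relative entropy at most $\varrho^{-1}\operatorname{kl}(a,a')$ with respect to the same call to $\mathcal F(a',x)$.

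*The term $L(kB/\varepsilon)^\kappa$.* Put $a=(16\varepsilon/(kB))^\kappa$ and $x=8\varepsilon/(ka)$, so that (A.2) holds. Let every factor be $\mathcal F(0,x)$ under $\nu$ and $\mathcal F(a,x)$ under $\nu'$. The values of $\ln\theta$ are 0 and $k\ln(1+8\varepsilon/k)\ge5\varepsilon$. Lemma A.1, with $J=2a/\varrho$, gives

$$T_*\ge c\varrho L(kB/\varepsilon)^\kappa. \tag{A.3}$$

*The term $S^2L/\varepsilon^2$.* By (A.3) we may assume that $S\ge64\varepsilon$. Put

$$s_j=\sqrt{v_j},\qquad a_j=\frac1{4\max(1,v_j)},\qquad y_j=\frac{s_j\max(1,s_j)}2,\qquad d_j=\frac{8\varepsilon s_j}{Sy_j},$$

with $d_j=0$ if $v_j=0$. Then $a_jy_j^2=v_j/16$ and $a_jy_j=\min(1,s_j)/8$. Since $S\ge64\varepsilon$ and $\varepsilon\le\frac1{64}$, we have $d_j\le a_j$. Moreover,

$$y_j(2a_j)^{1/p}\le\tfrac12\max(1,v_j)^{1/\kappa}\le B/2.$$

Let factor $j$ be $\mathcal F(a_j,y_j)$ under $\nu$ and $\mathcal F(a_j+d_j,y_j)$ under $\nu'$. Both problems are admissible, and the first belongs to $\mathcal C$. All means are at most $\frac54$, so the values of $\ln\theta$ differ by at least $\frac45\sum_jy_jd_j>5\varepsilon$. By (A.1), a call has relative entropy at most

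$$\frac{2d_j^2}{\varrho a_j}\le\frac{2048\,\varepsilon^2}{\varrho S^2}.$$

Lemma A.1 gives $T_*\ge c\varrho S^2L/\varepsilon^2$.

*The term $kH$.* Assume that $v\ne0$, and write $n=n_*$. By Lemma 4.2, it suffices to prove that $T_*\ge c\varrho kn$.

The definition of $n_*$ gives $n\le(B\sqrt{kL}/\varepsilon)^\kappa$. If also $n<(240BL/\varepsilon)^\kappa$, the claim follows from (A.3), because $\min(L,\sqrt{kL})^\kappa\le Lk^{\kappa-1}$. We therefore assume that $n\ge(240BL/\varepsilon)^\kappa$.

We shall change the proportion of nonconstant factors while keeping their conditional law fixed. Once such a factor has been found, further calls to it will then give no information. Mixture proportions of coins are also the subject of the adaptive lower bound in [11].

Put

$$x=\tfrac12Bn^{1/p},\qquad a_i=\min\Bigl(\frac{v_i}{4x^2},\frac1n\Bigr),\qquad a_+=\sum_ia_i=\frac{n\varepsilon^2}{4Lx^2}.$$

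Each $\mathcal F(a_i,x)$ satisfies (A.2) and has relative variance at most $v_i$. Our assumption on $n$ says that $x/n\le\varepsilon/(480L)$, so $xa_+\ge120\varepsilon$. Define

$$M=\frac1{10}\sum_i\ln(1+a_ix)\in\Bigl[\frac{xa_+}{20},\frac{xa_+}{10}\Bigr],\qquad\delta=\frac{6\varepsilon}M\le\frac{120\varepsilon}{xa_+}\le1.$$

Under $\nu$, choose the factors independently. Each has *type* $i$, meaning that it is $\mathcal F(a_i,x)$, with probability $1/(10k)$ for $i=1,\dots,k$. Otherwise it is $\mathcal F(0,x)$. Define $\nu'$ in the same way, with probabilities $(1+\delta)/(10k)$.

The problem belongs to $\mathcal C$ unless, for some $i\ge2$, at least $i$ factors have types below $i$. Under $\nu$ this has probability at most

$$\sum_{i\ge2}\binom ki\Bigl(\frac{i-1}{10k}\Bigr)^i\le\sum_{i\ge2}\Bigl(\frac{\mathrm e}{10}\Bigr)^i<0.11.$$

The variables $\ln\mu_j$ are independent and lie in $[0,x/n]$. Their sum has mean $M$ under $\nu$ and $M+6\varepsilon$ under $\nu'$. Under either distribution,

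$$\sum_j\mathrm E(\ln\mu_j)^2\le\frac{2Mx}n\le\frac{\varepsilon^2}{20L}.$$

Chebyshev's inequality gives $\nu(\ln\theta>M+\varepsilon)\le1/(40L)<0.01$, since under $\nu$ the factor 2 above can be dropped. The Chernoff method, with $\mathrm e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\nu'(\ln\theta<M+5\varepsilon)\le\mathrm e^{-10L}\le\alpha$.

It remains to bound $J$. The factors remain independent given the history. If state 1 of a factor has been seen, its type has the same posterior distribution under $\nu$ and $\nu'$. A call to that factor then has relative entropy zero.

Otherwise, suppose that the factor has been called $s$ times, always returning 0. The probabilities of these answers under the two priors are

$$Z=1-\frac1{10k}\sum_i\bigl[1-(1-a_i/\varrho)^s\bigr]\ge0.9,\qquad Z'=Z-\delta(1-Z)\ge0.8.$$

The next call returns 1 with respective probabilities

$$g=\frac1{10kZ}\sum_i\frac{a_i}\varrho\Bigl(1-\frac{a_i}\varrho\Bigr)^s\le\frac{a_+}{9k\varrho},\qquad g'=(1+\delta)\frac Z{Z'}\,g.$$

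Since $1\le Z/Z'\le1+\delta/8$, we have $g\le g'\le(1+2\delta)g$. Also $g'\le\max_ia_i\le\frac12$. By (A.1),

$$\operatorname{kl}(g,g')\le8\delta^2g\le\frac{\delta^2a_+}{k\varrho}\le\frac{57600\,L}{\varrho kn}.$$

Lemma A.1 now gives $T_*\ge c\varrho kn$.

*The term $k\ln\pi_\bullet^{-1}$.* Put $d=\lfloor\frac13\ln\pi_\bullet^{-1}\rfloor$. By (A.3) we may assume that $d\ge1$. Let $G$ be the walk on $\{0,\dots,d\}$ that moves up with probability $\frac{15}{16}$ and down with probability $\frac1{16}$, staying put when a move is impossible. It is reversible, with $\pi(i)$ proportional to $15^i$. Hence

$$\pi(d)\ge\tfrac{14}{15},\qquad\pi(0)\ge\tfrac{14}{15}15^{-d}\ge\mathrm e^{-3d}\ge\pi_\bullet.$$

On the successive differences of a function, $G$ acts as a tridiagonal matrix with zero diagonal and off-diagonal entries $\frac{15}{16}$ and $\frac1{16}$. Symmetrizing this matrix shows that the nontrivial eigenvalues of $G$ have modulus at most $2\sqrt{15}/16<\frac12$. Thus $P=(1-2/\varrho)I+(2/\varrho)G$ has second largest singular value at most $1-1/\varrho$.

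Give every factor this chain, started at 0, with $f\equiv1$. The resulting problem belongs to $\mathcal C$ and has $\theta=1$. Changing $f_j(d)$ to 2 for one $j$ produces an admissible problem with $\theta\ge\frac{29}{15}$. No output is accurate for both problems, and the answers have the same law until state $d$ of chain $j$ is seen. On the first problem, therefore, the algorithm sees that state with probability at least $1-2\alpha$.

A call raises the largest seen state of a chain by at most 1, and does so with probability at most $2/\varrho$. The expected number of calls to chain $j$ is thus at least $(1-2\alpha)d\varrho/2$. Summing over $j$ gives $T_*\ge c\varrho k\ln\pi_\bullet^{-1}$, which completes the proof of Theorem 5.2. ∎
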